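\documentclass[10pt]{IEEEtran}
\usepackage{mathrsfs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\net}{\mathscr{N}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\begin{document}
\onecolumn
\title{On the capacity gap above $2/3$ for sum-networks\\ with 3 sources or 3 terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study directed acyclic networks of unit-capacity edges in which every terminal is reachable from every source and must recover, without error, the sum of the source symbols over a finite field. For three sources and three terminals, Shenvi and Dey proved that the capacity is $2/3$ if some pair of edges satisfies six cut conditions, and is at least $1$ otherwise. We show that the same conditions characterize capacity $2/3$ for three sources and \emph{any} number $n\geq 3$ of terminals, and for three terminals and any number $n\geq 3$ of sources. When the conditions are not met, an explicit linear code achieves the rate $9/13$, however large $n$ is. Thus none of these networks has capacity strictly between $2/3$ and $9/13$. We also give a network with three sources and eight terminals which, like its reverse, has capacity exactly $8/11$. So the constant $9/13$ cannot be raised above $8/11$, and a conjecture of Rai and Das on the possible capacities is false.
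\end{abstract}
\begin{IEEEkeywords}
Network coding, function computation, sum-networks, coding capacity
\end{IEEEkeywords}

\section{Introduction}
The capacity of a multicast network under network coding is given by its min-cuts~\cite{ahlswede}. No such description is available when the terminals want a function of several sources. The basic test case is the \emph{sum-network}, introduced by Ramamoorthy~\cite{ramamoorthy}, where the function is the sum over a finite field.

With three sources and three terminals, connectivity no longer guarantees rate $1$. Shenvi and Dey~\cite{SD} showed that a single two-edge configuration is then responsible for every failure, and that it brings the capacity down to $2/3$. With more terminals, other failures appear, and the capacity takes infinitely many values below $1$~\cite{RaiDas}. In this paper we prove that these other failures, however many of them are combined in one network, cannot bring the capacity to $2/3$ or arbitrarily close to it.

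\subsection{Standard definitions and review of known results}
A sum-network is a finite directed acyclic multigraph $\net=(V,E)$ with designated sources and terminals. It is called $ms/nt$ if it has $m$ sources and $n$ terminals, and \emph{connected} if each source has a path to each terminal. Its \emph{reverse} has all edges reversed, with the sources and the terminals exchanged.

\begin{definition}
In a \emph{$(k,N)$ code} over a finite field $F$, the source $s_i$ holds $x_i\in F^k$, and each edge carries an element of $F^N$ computed from what is available at its tail. The code is a \emph{solution} if every terminal can compute $S=\sum_i x_i$ for all values of the messages. The \emph{capacity} over $F$ is the supremum of $k/N$ over all solutions, linear or not. The \emph{linear capacity} is the supremum over linear solutions. The network is \emph{solvable} if it has a $(1,1)$ solution over some field.
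\end{definition}

The following results are the closest to ours.

$\bullet$ A connected sum-network with at most two sources or at most two terminals is solvable. This fails for $3s/3t$ networks, where two edge-disjoint paths for each source-terminal pair are sufficient~\cite{ramamoorthy,RL}.

$\bullet$ Rai, Dey and Shenvi~\cite{RDS} proved that connected $3s/nt$ and $ns/3t$ networks have linear capacity at least $2/3$.

$\bullet$ Shenvi and Dey~\cite[Theorem 1]{SD} characterized the nonsolvable connected $3s/3t$ networks by six conditions on a pair of edges (Definition~\ref{def:obs} below), and proved that these networks have capacity $2/3$.

$\bullet$ Song, Cai, Yuen and Feng~\cite{Song} characterized scalar linear solvability for the subclass of ``terminal-separable'' $3s/nt$ networks. Their characterization concerns rate $1$.

$\bullet$ Rai and Das~\cite{RaiDas} constructed networks of capacity $k/(k+1)$ with three sources, and with three terminals, for each integer $k\geq 2$. They conjectured that no other value in $(0,1)$ occurs in these two classes.

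$\bullet$ When the numbers of sources and terminals may both grow, every positive rational number is a capacity~\cite{RaiDas12}, and the capacity can depend strongly on the field~\cite{TR}.

\subsection{Our contribution}
The results below hold over every finite field.

1. We characterize the connected $3s/nt$ and $ns/3t$ networks of capacity $2/3$, for all $n\geq 3$ (Theorem~\ref{thm:main}). Nonlinear codes are allowed, and no assumption such as terminal-separability is made. This extends the capacity characterization of~\cite{SD} from $n=3$ to all $n$.

2. We prove that all other connected networks in these classes have linear capacity at least $9/13$. To our knowledge, no bound above $2/3$ was known for them for general $n$. Time-sharing among triples of terminals with the codes of~\cite{SD} gives only $3/n$, which is below $2/3$ for $n\geq 5$.

3. We exhibit a $3s/8t$ network and an $8s/3t$ network of capacity $8/11$ (Theorem~\ref{thm:example}). They disprove the conjecture of~\cite{RaiDas} in both classes, and show that our constant is within $5/143$ of the best possible one.

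Section~\ref{sec:notation} sets up the terminology. The results are stated in Section~\ref{sec:results}, their proofs occupy Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} records what remains open.

\section{Notations and new definitions}\label{sec:notation}
An edge, or a set of edges, \emph{separates} a source from a terminal if it meets every path between them. We first give a name to the configuration found in~\cite{SD}.

\begin{definition}\label{def:obs}
An \emph{obstruction} consists of three distinct sources $s_1,s_2,s_3$ and three distinct terminals $t_1,t_2,t_3$, taken in any order, and two edges $e_1,e_2$ such that
\begin{enumerate}
\item $e_1$ separates $s_1$ from $t_3$;
\item $e_1$ separates $s_3$ from $t_1$;
\item $e_2$ separates $s_2$ from $t_3$;
\item $e_2$ separates both $s_2$ and $s_3$ from $t_2$;
\item $\{e_1,e_2\}$ separates $s_3$ from $t_3$;
\item no path contains both $e_1$ and $e_2$.
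\end{enumerate}
\end{definition}
Exchanging $s_i$ with $t_i$ shows that a network has an obstruction if and only if its reverse has one.

The rest of this section concerns a connected $3s/nt$ network. Nodes that no source reaches are deleted. We attach a \emph{virtual edge} $\sigma_i$, carrying $x_i$, as an input to $s_i$. For an edge or a node $z$, let $\src(z)$ be the set of all $i$ such that some path starts with $\sigma_i$ and ends with $z$. We say that $z$ \emph{has source $i$} if $i\in\src(z)$, and that $z$ is \emph{full} if it has all three sources. Every terminal is full.

\begin{definition}
Each non-full edge $e$ receives a \emph{label} $\lambda(e)$, in topological order. Put $\lambda(\sigma_i)=\sigma_i$. For any other non-full edge $e$, let $P(e)$ be the set of labels of the edges entering its tail. If $P(e)$ has only one element, this element is $\lambda(e)$. Otherwise $\lambda(e)=e$, and $e$ is called a \emph{mixing edge}.

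The \emph{frontier} $\Lambda(v)$ of a full node $v$ consists of the labels of the non-full edges entering $v$, and of all members of the frontiers of its full in-neighbours.
\end{definition}
Grouping edges by their labels is the basic region decomposition of~\cite{Song}, which goes back to~\cite{FS}. The non-full part of the network is also treated separately in~\cite{Song}.

\begin{observation}\label{obs:labels}
(i) We have $\src(\lambda(e))=\src(e)$, and every path that starts with a virtual edge and ends with $e$ contains $\lambda(e)$.

(ii) An edge whose only source is $i$ has label $\sigma_i$. So every label is either virtual or a mixing edge with exactly two sources.

(iii) Every path from $\sigma_i$ to a full node $v$ contains a member of $\Lambda(v)$ that has source $i$.
\end{observation}
Parts (i) and (ii) follow by induction in topological order. For (iii), apply (i) to the last non-full edge of the path.

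The \emph{type} of a mixing edge is the source that it does not have. A set of labels is \emph{covering} if its members together have all three sources. Every frontier is covering.

\begin{definition}
A mixing edge $e$ of type $i$ is \emph{forced} if $\Lambda(t)=\{e,\sigma_i\}$ for some terminal $t$. It is \emph{$l$-tied} if $\Lambda(t)=\{e,f\}$ for some terminal $t$ and some forced edge $f$, and $l$ is the common source of $e$ and $f$.

For $l\in\src(e)$, the \emph{$l$-root} of a mixing edge $e$ is defined in topological order. Virtual edges have no roots. If all members of $P(e)$ with source $l$ have one and the same $l$-root, then it is the $l$-root of $e$. Failing this, $e$ is its own $l$-root if it is $l$-tied, and has no $l$-root if it is not. An edge with an $l$-root is \emph{$l$-rooted}. A mixing edge that is neither forced nor rooted is \emph{plain}.
\end{definition}
Every $l$-tied edge is thus $l$-rooted.

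\begin{definition}
A covering set is \emph{$l$-blocked} if all its members with source $l$ have one and the same $l$-root, and \emph{blocked} if this holds for some $l$. An \emph{open pair} is a covering set $\{e,\sigma_i\}$ with $e$ plain, or a covering set $\{e,f\}$ with $e$ forced and $f$ plain or forced. A covering set is \emph{deficient} if it is blocked or is an open pair.
\end{definition}

\section{Results}\label{sec:results}
We state the two theorems first, followed by the lemmas on which the first one rests.

\begin{theorem}\label{thm:main}[{\bf Necessary and sufficient condition for capacity $2/3$}]
Let $\net$ be a connected $3s/nt$ or $ns/3t$ sum-network with $n\geq 3$, and let $F$ be any finite field.

A. The capacity of $\net$ over $F$ equals $2/3$ if and only if $\net$ has an obstruction.

B. If $\net$ has no obstruction, its linear capacity over $F$ is at least $\max\{9/13,\,3/n\}$. If moreover $|F|>|E|$, it has a $(9,13)$ linear solution over $F$.
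\end{theorem}
The term $3/n$ is an easy consequence of~\cite{SD} and matters only for $n\leq 4$. We include it so that the case $n=3$ is the capacity dichotomy of that paper. Combining Theorem~\ref{thm:main} with~\cite[Theorem 1]{SD} gives the following local-to-global statement.

\begin{corollary}
Suppose that each set of three terminals of a $3s/nt$ network, $n\geq3$, can be served by a $(1,1)$ code when the other terminals are ignored. Then all $n$ terminals can be served together at rate $9/13$.
\end{corollary}
Also, the existence of an obstruction can be tested by trying all choices. So it can be decided in polynomial time whether a connected $3s/nt$ or $ns/3t$ network has capacity $2/3$.

\begin{theorem}\label{thm:example}[{\bf A capacity between $2/3$ and $3/4$}]
There is a connected $3s/8t$ sum-network such that both it and its reverse have capacity and linear capacity $8/11$ over every finite field.
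\end{theorem}

The proof of Theorem~\ref{thm:main} splits into a graph-theoretic lemma and a coding lemma. In both, $\net$ is a connected $3s/nt$ network without an obstruction.

\begin{lemma}\label{lem:graph}
A. Every mixing edge with sources $j,l$ is of exactly one of the following kinds: plain, forced, $j$-rooted, $l$-rooted.

B. No terminal has a deficient frontier.
\end{lemma}

\begin{lemma}\label{lem:code}
If $|F|>|E|$, there is a $(9,13)$ linear code over $F$ under which every full node whose frontier is not deficient can compute the sum.
\end{lemma}

\section{Proofs}\label{sec:proofs}
Three earlier results will be needed.

\begin{lemma}\cite[Theorem 4]{RDS}\label{lem:rds}
A connected $3s/nt$ or $ns/3t$ sum-network has linear capacity at least $2/3$.
\end{lemma}

\begin{lemma}\cite[Lemma 6]{RaiDey}\label{lem:reverse}
A sum-network has a $(k,N)$ linear solution over $F$ if and only if its reverse has one.
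\end{lemma}

\begin{lemma}\cite[Theorem 1, A and B]{SD}\label{lem:sd}
A connected $3s/3t$ sum-network without an obstruction has a $(1,1)$ linear solution over every finite field with more than two elements.
\end{lemma}
Lemma~\ref{lem:sd} is used only for the term $3/n$.

\medskip
{\bf Proof of Lemma~\ref{lem:graph}:}

We first show that
\begin{equation}\label{eq:tied}
\text{no $l$-tied edge separates $s_l$ from a terminal.}
\end{equation}
Let $\Lambda(t)=\{e,f\}$ with $f$ forced, $\src(e)=\{j,l\}$ and $\src(f)=\{i,l\}$. Let $t'$ be a terminal with $\Lambda(t')=\{f,\sigma_j\}$, and suppose that $e$ separates $s_l$ from a terminal $t''$. In Definition~\ref{def:obs}, take the sources $(s_j,s_i,s_l)$, the terminals $(t'',t',t)$ and the edges $(e,f)$, in these orders. Conditions 1, 3, 4 and 5 follow from Observation~\ref{obs:labels}(iii), and condition 2 is our supposition. Condition 6 holds because neither of $\src(e),\src(f)$ contains the other. The terminals $t,t'$ have different frontiers. Each is reached from $s_l$ by a path through $f$, which avoids $e$, so both differ from $t''$. We have found an obstruction, and this contradiction proves \eqref{eq:tied}.

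By induction and Observation~\ref{obs:labels}(i), the $l$-root of an edge $e$ is $l$-tied, has the same sources as $e$, and lies on every path from $\sigma_l$ that ends with $e$. If the frontier of a terminal were $l$-blocked, the common root would therefore separate $s_l$ from that terminal. So by \eqref{eq:tied}, no terminal has a blocked frontier. In particular a forced edge $e$ of type $i$ is not rooted, for otherwise $\{e,\sigma_i\}$ would be such a frontier.

Suppose that $e$ has an $l$-root $\rho$ and a $j$-root $\rho'$, where $j\neq l$. A path from $\sigma_j$ through $\rho$ to $e$ contains $\rho'$. By symmetry we may thus assume that $\rho$ equals or precedes $\rho'$. Any path from $\sigma_l$ ending with $\rho'$ extends to $e$, so by acyclicity it already contains $\rho$. Since $\rho'$ is $j$-tied, some terminal has a frontier $\{\rho',f\}$ with $l\notin\src(f)$. Every path from $s_l$ to this terminal contains $\rho'$, and hence $\rho$. This contradicts \eqref{eq:tied} and proves part A.

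Finally, if a terminal has frontier $\{e,\sigma_i\}$, then $e$ is forced. If it has frontier $\{e,f\}$ with $e$ forced and $f$ mixing, then $f$ is tied, hence rooted. By part A, neither frontier is an open pair. This proves part B. \done

\medskip
{\bf Proof of Lemma~\ref{lem:code}:}

We define the code on the non-full edges first. We then find what a node with a deficient frontier must forward so that later nodes can complete the sum.

{\it Part 1: The code on the non-full edges.}

Regard each message $x_m\in F^9$ as a $3\times3$ matrix with entries $x_m(r,c)$. Write $x=(x_1,x_2,x_3)$ and $S(x)=x_1+x_2+x_3$. Let $E_{rc}$ be the matrix units, and let $C_h$ be the span of the two matrices $E_{hc}$ with $c\neq h$. The \emph{$C_h$-part} of a matrix is obtained by setting the seven other entries to zero.

Since $|F|>|E|\geq2$, we can choose nonzero $\pi_1,\pi_2,\pi_3\in F$ with $\pi_1+\pi_2+\pi_3=0$, and distinct nonzero elements $a_e\in F$, one for each mixing edge. For a mixing edge $e$ of type $i$ with sources $j,l$, put
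\[
u_{e,j}=\pi_jE_{jj}+a_eE_{lj},\qquad u_{e,l}=\pi_lE_{ll}+a_eE_{jl},\qquad w_e=E_{ji}+a_eE_{li},
\]
where we take $j<l$ in the last formula only. For an $l$-root $\rho$ of type $i$ with sources $j,l$, put
\[
y_\rho=E_{jl}+a_\rho E_{ji}\in C_j .
\]
This is unambiguous by Lemma~\ref{lem:graph}A. Write $[M]$ for the pair $(M,-M)$. To $e$ we attach five \emph{generators}, which are values of the pair $(x_j,x_l)$. Three of them are $[E_{ij}]$, $[E_{il}]$ and $[w_e]$. The other two depend on the kind of $e$:
\[
\begin{array}{l|ll}
\text{plain} & (u_{e,j},\ \pi_lE_{jj}) & (\pi_jE_{ll},\ u_{e,l})\\[2pt]
\text{forced} & [u_{e,j}] & [u_{e,l}]\\[2pt]
\text{$l$-rooted, with root $\rho$} & [u_{e,j}+E_{ll}] & (0,\ y_\rho)
\end{array}
\]
For a $j$-rooted edge, exchange the roles of $j$ and $l$. We call $(0,y_\rho)$ the \emph{root generator}. In each row of the table, the $x_l$-components of the five generators are linearly independent. So are their $x_j$-components, once the zero component of the root generator is left out.

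Let $K_e$ be the space of all $x$ such that $(x_j,x_l)$ lies in the span of the generators of $e$, and let $K_{\sigma_m}=\{x:x_m=0\}$. For a label $g$, let $T_g$ be the space of linear forms in $x$ that vanish on $K_g$. Its dimension is $9$ if $g$ is virtual, and $18-5=13$ if $g$ is mixing. For a set $\Lambda$ of labels, put
\[
K(\Lambda)=\bigcap_{g\in\Lambda}K_g,\qquad T(\Lambda)=\sum_{g\in\Lambda}T_g .
\]
Then $T(\Lambda)$ is the annihilator of $K(\Lambda)$. To \emph{send} or to \emph{know} a space of forms means to send or to know the values of a basis of it. Each non-full edge $e$ will carry $T_{\lambda(e)}$.

The following equations are read off from the generators.

\begin{observation}\label{obs:eq}
Let $e$ be a mixing edge of type $i$, let $c,j$ be its sources in either order, and let $x\in K_e$.

(i) $x_c(i,i)=x_j(i,i)=0$.

(ii) $x_j(c,c)=(\pi_j/\pi_c)\,x_c(c,c)$ if $e$ is plain, and $x_j(c,c)=-x_c(c,c)$ otherwise. The two ratios are nonzero, and they differ because $\pi_i\neq0$.

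(iii) Define the form $p_{e,c}(x)$ to be $x_c(j,c)$ if $e$ is plain, and $-x_j(j,c)$ otherwise. Let $b_{e,c}=0$ if $e$ is $c$-rooted, and $b_{e,c}=a_e$ otherwise. Then $\pi_c\,p_{e,c}(x)=b_{e,c}\,x_c(c,c)$.

(iv) The $C_i$-part of $x_c+x_j$ is zero.

(v) The $C_j$-part of $x_c+x_j$ is a multiple of $E_{jc}$ if $e$ is plain, a multiple of $y_\rho$ if $e$ has $c$-root $\rho$, and zero otherwise.
\end{observation}

A non-full edge that is not mixing simply copies an input. The next claim shows that the tail of a mixing edge knows what it has to send.

\begin{claim}\label{cl:encode}
For every mixing edge $e$ we have $K(P(e))\subseteq K_e$, and hence $T_e\subseteq T(P(e))$.
\end{claim}
{\it Proof:} Let $e$ have type $i$ and sources $j,l$. Call two distinct labels $f,g\in P(e)$ \emph{exceptional} if, for some $c\in\{j,l\}$, those among them with source $c$ have one and the same $c$-root $\rho$. We show that for $x\in K_f\cap K_g$, the pair $(x_j,x_l)$ is a combination of $[E_{ij}]$, $[E_{il}]$ and, in the exceptional case only, the root generator of $\rho$.

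If $f$ or $g$ is virtual, this follows from the independence of components noted above. So let both be mixing, and expand $(x_j,x_l)$ in the generators of each. For $c\in\{j,l\}$ we have $x_c(c,c)=0$ unless both edges are $c$-rooted. Indeed, Observation~\ref{obs:eq}(ii) gives this if exactly one of them is plain, and Observation~\ref{obs:eq}(iii) gives it otherwise. A rooted edge has only one generator with diagonal entries, and either of $x_j(j,j)$, $x_l(l,l)$ determines its coefficient. Thus in all cases, no generator with a diagonal entry occurs in either expansion.

Of the remaining generators, only root generators contribute to $x_j+x_l$. The matrices $y_\rho$ of two distinct roots of type $i$ are independent. So root generators occur only if $f,g$ have the same root, and then with equal coefficients. After subtracting this term, column $i$ of $x_j$ is a multiple of both $w_f$ and $w_g$, and so is zero. This proves the assertion.

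The generators $[E_{ij}],[E_{il}]$ belong to $e$. We are therefore done if some two labels in $P(e)$ are not exceptional. Otherwise $P(e)$ contains a rooted edge $f$, say with $l$-root $\rho$. As $f$ is not $j$-rooted, every other member of $P(e)$ with source $l$ has $l$-root $\rho$. Then $e$ has $l$-root $\rho$, so the root generator also belongs to $e$. \done

{\it Part 2: Covering pairs.}

\begin{claim}\label{cl:pair}
Let $e,f$ be mixing edges with $\src(e)=\{c,j\}$ and $\src(f)=\{c,i\}$, where $i\neq j$. In the coordinates $(x_c,x_j,x_i)$, the space $K_e\cap K_f$ is spanned by the following vectors, where $\rho,\rho'$ are the roots of $e,f$ when these exist:

(a) $(0,y_\rho,0)$ if $e$ is $j$-rooted, and $(0,0,y_{\rho'})$ if $f$ is $i$-rooted;

(b) $(y_\rho,0,-y_\rho)$ if $e$ is $c$-rooted, and $(y_{\rho'},-y_{\rho'},0)$ if $f$ is $c$-rooted;

(c) if neither edge is rooted, the vector with $x_c=\pi_cE_{cc}+a_eE_{jc}+a_fE_{ic}$ and
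\[
x_j=\begin{cases}\pi_jE_{cc}-a_fE_{ic}&\text{if $e$ is plain,}\\ -x_c&\text{if $e$ is forced,}\end{cases}
\qquad
x_i=\begin{cases}\pi_iE_{cc}-a_eE_{jc}&\text{if $f$ is plain,}\\ -x_c&\text{if $f$ is forced.}\end{cases}
\]
\end{claim}
{\it Proof:} The generators of $e$ span $[M]$ for every $M\in C_i$, and those of $f$ do so for every $M\in C_j$. It follows that the listed vectors lie in both spaces.

Let $x\in K_e\cap K_f$. By subtracting multiples of the vectors (a) and (b), we may assume that neither expansion of $x$ uses a root generator. We compare the two expansions of $x_c$. By Observation~\ref{obs:eq}(i) for $f$, we have $x_c(j,j)=0$. This removes the only generator of $e$ with an entry at $(j,j)$. In the same way, the generator of $f$ with an entry at $(i,i)$ is absent. Column $i$ of $x_c$ is now a multiple of $w_e$ and also of $E_{ji}$, so it is zero. Likewise column $j$ is zero. What remains is
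\[
x_c=\alpha E_{ic}+\mu u_{e,c}=\alpha'E_{jc}+\mu'u_{f,c},
\]
with $\mu=0$ if $e$ is rooted and $\mu'=0$ if $f$ is rooted. Comparing entries gives $\mu=\mu'$, $\alpha=\mu a_f$ and $\alpha'=\mu a_e$. So $x$ is zero or a multiple of the vector (c). \done

For a covering pair $\Lambda_0$, let $M(\Lambda_0)=\{S(x):x\in K(\Lambda_0)\}$. The forms in $T(\Lambda_0)$ that depend only on $S(x)$ determine $S(x)$ modulo $M(\Lambda_0)$. Claim~\ref{cl:pair}, together with a direct look at the generators for pairs $\{e,\sigma_i\}$, gives the following.

\begin{observation}\label{obs:missing}
(i) If $\Lambda_0$ is not deficient, then $M(\Lambda_0)=0$.

(ii) If $\Lambda_0$ is $l$-blocked and the root has sources $h,l$, then $M(\Lambda_0)\subseteq C_h$.

(iii) If $\Lambda_0=\{e,\sigma_i\}$ with $e$ plain, then $M(\Lambda_0)$ is spanned by the two matrices $\pi_iE_{cc}-a_eE_{jc}$, where $(c,j)$ runs over the two orderings of $\src(e)$.

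(iv) If $\Lambda_0=\{e,f\}$ is as in Claim~\ref{cl:pair} with $e$ forced, then $M(\Lambda_0)$ is spanned by $\pi_iE_{cc}-a_eE_{jc}$ when $f$ is plain, and by $\pi_cE_{cc}+a_eE_{jc}+a_fE_{ic}$ when $f$ is forced.
\end{observation}

{\it Part 3: Windows.}

Let $\mathscr{S}$ be the nine-dimensional space of forms spanned by the entries of $S(x)$. To each deficient set $\Lambda$ we attach a space of forms $W(\Lambda)\supseteq\mathscr{S}$, called its \emph{window}.

Suppose that $\Lambda$ is $l$-blocked, and that the root has sources $h,l$. Then $W(\Lambda)$ is spanned by $\mathscr{S}$ and the entries of the $C_h$-parts of $x_1,x_2,x_3$. It has dimension $13$. The index $h$ depends only on $\Lambda$. Indeed, if $\Lambda$ is also $l'$-blocked with $l'\neq l$, by a root with sources $h',l'$, then Lemma~\ref{lem:graph}A gives $h\neq l'$ and $h'\neq l$, so $h=h'$.

For an open pair $\{e,\sigma_i\}$, call both sources of $e$ \emph{active}. For an open pair of two mixing edges, call their common source active. The window of an open pair is spanned by $\mathscr{S}$ and, for each active $c$, by the forms $x_1(c,c),x_2(c,c),x_3(c,c)$ and the forms $p_{g,c}$ of the mixing edges $g$ in the pair. It has dimension $13$ for two mixing edges. For $\{e,\sigma_i\}$ it has dimension $15$, but its restriction to $K(\Lambda)$ has rank at least $2$ by Observation~\ref{obs:missing}(iii). So for every deficient set,
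\begin{equation}\label{eq:load}
\dim\bigl(T(\Lambda)\cap W(\Lambda)\bigr)\leq 13 .
\end{equation}
Every deficient set contains a covering pair. Moreover, every covering subset of a deficient set is deficient and has the same window.

\begin{claim}\label{cl:different}
If two deficient pairs $\Lambda_0,\Lambda_1$ have different windows, then $M(\Lambda_0)\cap M(\Lambda_1)=0$.
\end{claim}
{\it Proof:} We use Observation~\ref{obs:missing}. For two blocked pairs, it suffices to note that $C_h\cap C_{h'}=0$ when $h\neq h'$. For an open pair, every nonzero element of $M$ has a nonzero diagonal entry, and so lies in no $C_h$.

For two open pairs, each $M$ is a direct sum of lines supported in distinct columns. If the two spaces meet, they share such a line. Recall that the elements $a_e$ are distinct and nonzero. The line of $\pi_cE_{cc}+a_eE_{jc}+a_fE_{ic}$ determines $e$ and $f$, and hence the pair. The line of $\pi_iE_{cc}-a_eE_{jc}$ determines $c$ and $e$. If $e$ is plain, both pairs equal $\{e,\sigma_i\}$. If $e$ is forced, each pair consists of $e$ and a plain edge of type $j$. In every case the windows coincide. \done

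\begin{claim}\label{cl:repair}
Let $\Lambda_0$ be a deficient pair with window $W$, and let $\Lambda\supseteq\Lambda_0$ be a set of labels that is not deficient. Then
\[
\mathscr{S}\subseteq \bigl(T(\Lambda_0)\cap W\bigr)+\sum_{g\in\Lambda}(T_g\cap W).
\]
\end{claim}
{\it Proof:} Take a vector annihilated by the right side. Being annihilated by $T(\Lambda_0)\cap W$, it can be written as $x+z$, where $x\in K(\Lambda_0)$ and $z$ is annihilated by $W$. Then $S(z)=0$, and $x$ is annihilated by $T_g\cap W$ for every $g\in\Lambda$. We must show that $S(x)=0$. Every equation applied below for a label outside $\Lambda_0$ is given by forms in $W$, and so holds for $x$.

{\it Case 1: $\Lambda_0$ is an open pair.}

By the list of generators and Claim~\ref{cl:pair}(c), it suffices to show that $x_c(c,c)=0$ for each active $c$. Suppose that this fails for some active $c$. By Observation~\ref{obs:eq}(ii), $x_m(c,c)\neq0$ exactly when $\sigma_m\notin\Lambda_0$. Choose $g\in\Lambda\setminus\Lambda_0$. Then $g$ is not virtual, and by Observation~\ref{obs:eq}(i) it is not of type $c$. So $\src(g)=\{c,m\}$ for some $m$, and Observation~\ref{obs:eq}(ii) for $g$ gives $x_m(c,c)\neq0$. Hence $\sigma_m\notin\Lambda_0$, and $\Lambda_0$ contains an edge $g_0$ with sources $c,m$.

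By Observation~\ref{obs:eq}(ii) again, $g$ and $g_0$ are both plain or both not plain. So $p_{g,c}=p_{g_0,c}\in W$, and Observation~\ref{obs:eq}(iii) gives $b_{g,c}=b_{g_0,c}$. But $b_{g,c}\in\{0,a_g\}$, whereas $b_{g_0,c}=a_{g_0}$ because $g_0$ is not rooted. This is a contradiction.

{\it Case 2: $\Lambda_0$ is $l$-blocked.}

Let $e\in\Lambda_0$ have $l$-root $\rho$, sources $h,l$ and type $i$. Write $\bar x_m$ for the $C_h$-part of $x_m$. Since $\Lambda$ is not blocked, it contains a label $g$ with source $l$ that does not have $\rho$ as its $l$-root. There are three possibilities:
\begin{itemize}
\item $g=\sigma_l$, and then $\bar x_l=0$;
\item $g$ has type $h$, and then $\bar x_l+\bar x_i=0$ by Observation~\ref{obs:eq}(iv);
\item $g$ has type $i$, and then $\bar x_l+\bar x_h$ is not a nonzero multiple of $y_\rho$, by Observation~\ref{obs:eq}(v).
\end{itemize}
The other member of $\Lambda_0$ has source $i$, so it does not have root $\rho$, and hence does not have source $l$. This leaves two sub-cases.

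{\it Case 2.1: $\Lambda_0=\{e,\sigma_i\}$.} Here $x_i=0$. The generators of $e$ give $x_h(h,l)=0$ and $S(x)=x_h+x_l=\mu y_\rho$ for some $\mu$. If $g$ has type $i$, then $\mu=0$. Otherwise $\bar x_l=0$, and so $\mu=x_h(h,l)+x_l(h,l)=0$.

{\it Case 2.2: $\Lambda_0=\{e,f\}$ with $\src(f)=\{h,i\}$.} By Claim~\ref{cl:pair}, we have $\bar x_h=0$, $\bar x_l=\mu y_\rho$ for some $\mu$, and $S(x)=\bar x_l+\bar x_i$. If $\Lambda$ contains an edge of type $h$, then $S(x)=0$ at once. Otherwise $g$ is $\sigma_l$ or has type $i$, and either way $\bar x_l=0$. If $f$ is not $i$-rooted, Claim~\ref{cl:pair} gives $\bar x_i=0$. If it is, then $\Lambda_0$ is also $i$-blocked, and the same argument with $i$ and $l$ exchanged gives $\bar x_i=0$. \done

{\it Part 4: The code on the full edges.}

Let $v$ be a full node. If $\Lambda(v)$ is not deficient, $v$ sends $\mathscr{S}$ on all its outgoing edges. If $\Lambda(v)$ is deficient with window $W$, it sends
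\begin{equation}\label{eq:send}
\bigl(T(\Lambda_0(v))\cap W\bigr)+\sum_{g\in\Lambda(v)}(T_g\cap W).
\end{equation}
Here the covering pair $\Lambda_0(v)\subseteq\Lambda(v)$ is taken over from any one full in-neighbour, and is chosen arbitrarily if there is none. By \eqref{eq:load}, at most $13$ symbols are needed. We check, in topological order, that $v$ knows the space prescribed for it. This includes the nodes with no outgoing edges.

Suppose that $\Lambda(v)$ is deficient. Every full in-neighbour then has a deficient frontier with the same window. So each term of \eqref{eq:send} is received from such a neighbour or is known from the non-full edges entering $v$.

Suppose now that $\Lambda(v)$ is not deficient. If $v$ has no full in-neighbour, it knows $T(\Lambda(v))$. Either $\Lambda(v)=\{\sigma_1,\sigma_2,\sigma_3\}$ and $v$ knows all the messages, or $\Lambda(v)$ contains a covering pair and $v$ knows $\mathscr{S}$ by Observation~\ref{obs:missing}(i) or Claim~\ref{cl:repair}. If some full in-neighbour has a frontier that is not deficient, $v$ receives $\mathscr{S}$ from it.

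In the remaining case, $v$ has full in-neighbours and all their frontiers are deficient. If their windows coincide, Claim~\ref{cl:repair} with $\Lambda=\Lambda(v)$ shows that $v$ knows $\mathscr{S}$. If two of them, $v'$ and $v''$, have different windows, then $v$ knows the sum modulo $M(\Lambda_0(v'))$ and modulo $M(\Lambda_0(v''))$. By Claim~\ref{cl:different}, it knows the sum. This proves Lemma~\ref{lem:code}. \done

\medskip
{\bf Proof of Theorem~\ref{thm:main}:}

{\bf Sufficiency:}

This direction is the counting argument of~\cite{RDS,SD}, which we recall. Take an obstruction and a $(k,N)$ solution, and set the messages of all other sources to zero. Let $Y_1,Y_2$ be carried by $e_1,e_2$. A path from $s_2$ through $e_1$ to $t_3$ would violate condition 3 or 6, so $Y_1$ does not depend on $x_2$. Similarly, $Y_2$ does not depend on $x_1$.

By conditions 1, 3 and 5, $(Y_1,Y_2)$ determines the sum. By condition 4, so does $(x_1,Y_2)$, and setting $x_1=0$ shows that $Y_2$ determines $x_2+x_3$. By condition 2, $(x_1,x_2,Y_1)$ determines the sum, and setting $x_2=0$ shows that $(x_1,Y_1)$ determines $x_3$. Hence $(Y_1,Y_2)$ determines all three messages, and $3k\leq2N$. By Lemma~\ref{lem:rds}, the capacity is $2/3$.

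{\bf Necessity:}

It suffices to prove part B. By Lemma~\ref{lem:reverse}, we may assume that $\net$ is a $3s/nt$ network without an obstruction. Lemmas~\ref{lem:graph}B and~\ref{lem:code} give a $(9,13)$ linear solution over every finite field with more than $|E|$ elements. A $(k,N)$ linear solution over an extension of $F$ of degree $d$ is a $(dk,dN)$ linear solution over $F$. So the rate $9/13$ is achieved over every $F$.

For the rate $3/n$ we use time-sharing as in~\cite{RDS}, again over a large extension. Each source encodes three symbols with the same Reed--Solomon code of length $n$. In time slot $r$, Lemma~\ref{lem:sd} delivers the sum of the $r$-th code symbols to $t_r,t_{r+1},t_{r+2}$, with indices modulo $n$. Each terminal obtains three symbols of the codeword of the sum, and these determine the sum. \done

\medskip
{\bf Proof of Theorem~\ref{thm:example}:}

Take five node-disjoint edges $A_0,A_1,A_2,B,R$. Join $s_1,s_2$ to the tail of each $A_i$, join $s_1,s_3$ to the tail of $B$, and join the heads of $A_0,B$ to the tail of $R$. Add one terminal for each of the eight sets
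\[
\{A_0,s_3\},\ \{A_1,s_3\},\ \{A_2,s_3\},\ \{B,s_2\},\ \{R,s_3\},\ \{R,A_1\},\ \{R,A_2\},\ \{A_1,A_2,B\}.
\]
The terminal has an incoming edge from each source in its set and from the head of each edge in its set. This network is connected. We denote an edge and the vector on it by the same letter.

{\it Part 1: An $(8,11)$ linear solution.}

Put $\alpha=x_1+x_2$, $\beta=x_1+x_3$ and $\gamma=x_1$, all in $F^8$, so that $S=\alpha+\beta-\gamma$. With subscripts on $\alpha,\beta,\gamma,S$ denoting coordinates, send
\begin{gather*}
A_0=(\alpha,\gamma_4,\gamma_5,\gamma_6),\qquad A_1=(\alpha,\gamma_5,\gamma_7,\gamma_8),\qquad A_2=(\alpha,\gamma_6,\gamma_7,\gamma_4+\gamma_8),\\
B=(\beta,\gamma_1,\gamma_2,\gamma_3),\qquad R=(S_1,\ldots,S_6,\ \alpha_7,\alpha_8,\ \beta_4,\beta_7,\beta_8).
\end{gather*}
The vector $R$ can be computed from $A_0$ and $B$. The first six terminals obtain $S$ directly. The seventh finds $\gamma_4=\alpha_4+\beta_4-S_4$, then $\gamma_8$, and then $S_7,S_8$. The eighth knows $\alpha$, $\beta$ and $\gamma$. By Lemma~\ref{lem:reverse}, the reverse network has an $(8,11)$ linear solution as well.

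{\it Part 2: The upper bound for the network.}

Consider any $(k,N)$ solution with independent uniform messages, and take entropies to base $|F|$. The first four terminals show that each $A_i$ determines $\alpha$ and that $B$ determines $\beta$. Let $G=(\alpha,x_3)$.

By the eighth terminal, $(A_1,A_2,B)$ also determines $S$, and hence all the messages. Since $x_3$ is independent of $(x_1,x_2)$,
\[
H(A_1,A_2\mid G)=H(A_1,A_2)-k\geq 2k-N .
\]
By the fifth terminal, $(R,x_3)$ determines $\alpha$, so $H(R\mid G)=H(R\mid x_3)-k\leq N-k$. Next, $(A_0,B)$ determines $(R,\alpha)$, and $(A_0,B,x_3)$ determines all the messages. Thus $H(x_3\mid R,\alpha)\geq H(x_3\mid A_0,B)\geq3k-2N$. For $i=1,2$, the pair $(R,A_i)$ determines $x_3=S-\alpha$, and therefore
\[
H(A_i\mid R,G)=H(A_i\mid R,\alpha)-H(x_3\mid R,\alpha)\leq (N-k)-(3k-2N)=3N-4k .
\]
Altogether $2k-N\leq H(A_1,A_2\mid G)\leq (N-k)+2(3N-4k)$, that is, $11k\leq8N$.

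{\it Part 3: The upper bound for the reverse network.}

Lemma~\ref{lem:reverse} does not cover nonlinear codes, so a separate argument is needed. Call the eight messages $X_0,X_1,X_2,X_B,Z_0,Z_1,Z_2,Z$, in the order of the eight sets, and let $S$ be their sum. In any $(k,N)$ solution, the five edges carry functions
\[
R(Z_0,Z_1,Z_2),\qquad A_0(X_0,R),\qquad A_i(X_i,Z_i,Z)\ \ (i=1,2),\qquad B(X_B,R,Z).
\]
The three terminals decode $S$ from $(A_0,A_1,A_2,B)$, from $(A_0,A_1,A_2,X_B)$ and from $(B,X_0,X_1,X_2,Z_0)$, respectively. This has three consequences.

(a) Setting $X_B=0$ in the second decoder gives $S-X_B$. So $(A_0,A_1,A_2,B)$ determines both $S$ and $X_B$.

(b) Setting $X_0=X_1=X_2=0$ in the third decoder shows that $(B,Z_0)$ determines $X_B+Z_1+Z_2+Z$.

(c) With the other arguments fixed, $R$ is injective in $Z_0$ and $A_0$ is injective in $X_0$, by the first terminal. Likewise $B$ is injective in $Z$, by the third.

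Fix any value of $Z$, and set $Z_0=Z_2=X_2=0$, so that $A_2$ is constant. Then $(A_0,A_1,B)$ determines $X_B$ by (a), $Z_1$ and hence $R$ by (b), $X_0$ by (c), and finally $X_1$ from $S$. As $A_1$ does not depend on the messages set to zero, $H(A_1\mid Z)\geq4k-2N$. By symmetry the same bound holds for $A_2$. Given $Z$, the vectors $A_1,A_2$ are independent, and (c) gives $H(R\mid A_1,A_2,Z)\geq k$. Thus
\[
H(A_1,A_2,R\mid Z)\geq 9k-4N .
\]
On the other hand, given $(R,X_0)$, the triple $(A_1,A_2,B)$ determines $X_B$ by (a), and then $Z$ by (c). The pair $(X_B,Z)$ is independent of $(R,X_0)$, and $(X_0,X_B)$ is independent of $(A_1,A_2,R,Z)$. Hence
\[
3N\geq H(A_1,A_2,B\mid R,X_0)\geq 2k+H(A_1,A_2\mid R,Z),
\]
and so $H(A_1,A_2,R\mid Z)\leq 4N-2k$. Comparing the two bounds gives $11k\leq8N$. \done

\section{Conclusion}\label{sec:conclusion}
For connected sum-networks with three sources or three terminals, the obstruction of Shenvi and Dey is the only cause of capacity $2/3$. The value $2/3$ is isolated among their capacities, by a margin that depends neither on the size of the network nor on the field.

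Let $c^*$ be the infimum of the capacities of such networks without an obstruction. We have shown that
\[
9/13\leq c^*\leq 8/11,
\]
but we have not determined $c^*$. Nor do our results characterize solvability for $n>3$. As the networks of Theorem~\ref{thm:example} illustrate, the absence of an obstruction does not in general give rate $1$.

\end{document}
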